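\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vm}{v_{\max}}
\newcommand{\cala}{\mathcal{A}}
\newcommand{\calg}{\mathcal{G}}
\newcommand{\calf}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{A Square-Root Lower Bound on the Additive Error for the Nash Social Welfare Maximization with Nearly Identical Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Inoue and Kobayashi showed that, for agents with identical additive valuations, the Nash social welfare can be maximized in polynomial time up to an additive error $\ve \vm$. Here $\ve>0$ is any constant and $\vm$ is the largest utility of a good. We determine how much of this guarantee survives when the agents' utilities for each good may differ by a factor of $1+\delta$, for a fixed rational $\delta\in(0,1/4]$. Assuming ${\rm P}\neq{\rm NP}$, we prove three results. First, the smallest additive error attainable in polynomial time is $\Theta(\sqrt{\delta}\,\vm)$. Second, the best approximation ratio is $1+(1/e+o(1))\delta$ as $\delta\to0$, so the multiplicative guarantee is more stable than the additive one. Third, for the Max-Min Welfare, no additive error $(1/e-\ve)\vm$ with a constant $\ve>0$ is attainable, however small $\delta$ is. The additive lower bounds already hold for instances with three distinct utilities.
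\end{abstract}

\section{Introduction}

\subsection{Nash Social Welfare with Nearly Identical Valuations}

We consider the division of indivisible goods among agents who almost agree on what each good is worth. Let $\cala=\{1,\dots,n\}$ be the agents, let $\calg=\{1,\dots,m\}$ be the goods, and let $v_{ij}>0$ be the utility of good $j$ for agent $i$. An \emph{allocation} $\pi=(\pi_1,\dots,\pi_n)$ splits $\calg$ into one bundle per agent. With $v_i(S)=\sum_{j\in S}v_{ij}$, its \emph{Nash social welfare} is
\[
f(\pi)=\left(\prod_{i\in\cala}v_i(\pi_i)\right)^{1/n}.
\]
The maximizers of $f$ are Pareto optimal and envy-free up to one good~\cite{caragiannis}. We write $\OPT$ for the maximum of $f$ and put $\vm=\max_{i,j}v_{ij}$.

The problem is APX-hard in general~\cite{lee}. When $v_{ij}$ does not depend on $i$, Nguyen and Rothe~\cite{nguyen} gave a polynomial-time approximation scheme (PTAS). Inoue and Kobayashi strengthened it to an \emph{additive PTAS}.

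\begin{theorem}[Inoue and Kobayashi~{\cite[Theorem 1]{inoue}}]\label{thm:IK}
If the valuations are identical and additive, then for every $\ve>0$ an allocation $\pi$ with $f(\pi)\ge\OPT-\ve\vm$ can be computed in $(nm/\ve)^{O(1/\ve)}$ time.
\end{theorem}

We ask how far the hypothesis of this theorem can be weakened. Identical valuations are a natural model when goods have market prices, but an agent may still value a good slightly above its price. This suggests the following problem, in which $\delta\in(0,1/4]$ is a fixed rational number.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textsc{$\delta$-Identical Additive NSW}\\
\textbf{Input:} Agents $\cala$, goods $\calg$, a rational \emph{base utility} $p_j>0$ for each $j\in\calg$, and rational utilities with $p_j\le v_{ij}\le(1+\delta)p_j$ for all $i\in\cala$ and $j\in\calg$.\\
\textbf{Output:} An allocation $\pi$ with $f(\pi)$ as large as possible.}}
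\medskip

Including the base utilities in the input is only a convenience, since one can take $p_j=\min_i v_{ij}$. We write $p(S)=\sum_{j\in S}p_j$ and $\mu=p(\calg)/n$. We assume $m\ge n$, as otherwise $\OPT=0$.

\subsection{Our Contribution: Lower Bounds and Matching Algorithms}

Running a PTAS on the base utilities gives an approximation ratio arbitrarily close to $1+\delta$. One might therefore expect Theorem~\ref{thm:IK} to extend with an additive error $O(\delta\vm)$. Our main result rules this out and identifies the correct order.

\begin{theorem}\label{thm:additive}
There is an absolute constant $c>0$ such that the following hold for \textsc{$\delta$-Identical Additive NSW} with any fixed rational $\delta\in(0,1/4]$.
\begin{enumerate}
\item Unless ${\rm P}={\rm NP}$, no polynomial-time algorithm always returns an allocation $\pi$ with $f(\pi)\ge\OPT-c\sqrt\delta\,\vm$, even if the $v_{ij}$ take at most three distinct values.
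\item Some polynomial-time algorithm always returns an allocation $\pi$ with $f(\pi)\ge\OPT-\sqrt\delta\,\vm$.
\end{enumerate}
\end{theorem}

The constant $c$ given by our proof is small, and we do not determine its best value. For the approximation ratio, the dependence on $\delta$ is linear and we obtain the exact leading constant.

\begin{theorem}\label{thm:ratio}
The following hold for \textsc{$\delta$-Identical Additive NSW}.
\begin{enumerate}
\item For every $\ve\in(0,1/e)$ there is $\delta_0>0$ such that, for any fixed rational $\delta\in(0,\delta_0]$, no polynomial-time algorithm has approximation ratio $1+(1/e-\ve)\delta$ unless ${\rm P}={\rm NP}$.
\item For any fixed rational $\delta\in(0,1/4]$, some polynomial-time algorithm has approximation ratio $\exp(\delta/e+\delta^2)=1+\delta/e+O(\delta^2)$.
\end{enumerate}
\end{theorem}

Both algorithms are deterministic, and the degrees of their running times depend on $\delta$.

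Theorem~\ref{thm:IK} is built on the load balancing algorithm of Buchem et al.~\cite{buchem}. For identical additive valuations, that algorithm also yields an additive PTAS for the Max-Min Welfare $\min_i v_i(\pi_i)$. Our construction shows that this second guarantee does not survive any fixed perturbation.

\begin{theorem}\label{thm:maxmin}
Fix a rational $\delta\in(0,1/4]$ and $\ve\in(0,1/e)$. Unless ${\rm P}={\rm NP}$, no polynomial-time algorithm maximizes $\min_i v_i(\pi_i)$ within an additive error $(1/e-\ve)\vm$ on all inputs of \textsc{$\delta$-Identical Additive NSW}, even if the $v_{ij}$ take at most three distinct values.
\end{theorem}

An additive error $\vm$ is attainable for the Max-Min Welfare with arbitrary additive valuations~\cite{bezakova}. Hence near agreement among the agents improves this worst-case error by at most a constant factor.

\subsection{Related Work: Hardness near Identical Valuations}

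For general additive valuations, the best ratio for the Nash social welfare is not known. The ratio $e^{1/e}+\ve$ of Barman et al.~\cite{barman} was recently improved by Viswanathan~\cite{visalg}. Ratios below $\sqrt{8/7}$ are NP-hard to achieve~\cite{garg}, and so are ratios below $(81/65)^{1/3}$ under the unique games conjecture~\cite{vishard}. The hard instances contain zero utilities and are far from identical.

The closest earlier results concern instances with few distinct utilities. Akrami et al.~\cite{akrami} proved APX-hardness with two positive utilities, for example $4$ and $5$. Fitzsimmons et al.~\cite{fitzsimmons} proved it for any three distinct nonnegative utilities. Thus it was known that \textsc{$\delta$-Identical Additive NSW} has no PTAS for any $\delta>0$ unless ${\rm P}={\rm NP}$. With three suitable utilities within a factor of $1+\delta$, the reduction in \cite[Theorem 3.1]{fitzsimmons} gives a gap of $1+\Omega(\delta)$, where the coefficient of $\delta$ is below $10^{-4}$. Its bundles have at most two goods, so its additive gap is of order $\delta\vm$. Theorem~\ref{thm:additive} raises this to the optimal order $\sqrt\delta\,\vm$, and Theorem~\ref{thm:ratio} raises the coefficient to the optimal value $1/e$.

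For the utilitarian welfare, Roughgarden et al.~\cite{roughgarden} studied whether guarantees persist for valuations that are close to a tractable class. Our question is in the same spirit.

\subsection{Technical Highlights}

All our lower bounds start from Feige's hard instances of maximum coverage~\cite{feige}. The small differences between the valuations reward an agent for collecting certain goods. The difficulty is that every good is almost as valuable to everyone else, so only the base utilities can restrict what an agent collects.

For the additive error, we use goods of base utility $R+1$ and $R$. An agent reaches the average $\mu=R(R+1)$ with $R$ goods of the first kind or with $R+1$ goods of the second kind. A bundle containing a constant fraction of both kinds misses $\mu$ by $\Omega(\vm)$. If many agents take such bundles, the Nash social welfare drops by $\Omega(\vm/R)$. If few do, then in a negative instance many goods go to agents who do not prefer them, and it drops by $\Omega(\delta R\vm)$. The two losses are balanced at $R\approx1/\sqrt\delta$. The use of dummy goods to select sets goes back to Lenstra et al.~\cite{lenstra}, and coprime utilities are used in~\cite{akrami}. Our point is that each element can be replaced by many copies while the effect of mixing remains a constant fraction of $\vm$.

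This construction rewards the right choice for only a small fraction of the agents, so it does not give the constant $1/e$ in Theorem~\ref{thm:ratio}. To obtain that constant, we let every agent choose a set, and encode the admissible sets in the digits of the base utilities, as in the classical reduction to \textsc{4-Partition}~\cite{garey}. The numbers must be bounded independently of the instance, so we encode only a bounded number of colors. We choose the coloring so that an agent gains nothing by imitating the colors of a distant set. The refinement that achieves this is reminiscent of the universal graphs of H\"aggkvist and Hell~\cite{haggkvist}.

The algorithms combine known tools. For Theorem~\ref{thm:additive}, we use Theorem~\ref{thm:IK} when $\mu/\vm$ is small and round a fractional optimum otherwise. For Theorem~\ref{thm:ratio}, we guess how many optimal bundles there are of each rounded type, in the tradition of~\cite{alon,nguyen}. The remaining objective is linear up to $O(\delta^2)$, and we apply the rounding of Fleischer et al.~\cite{fleischer} for separable assignment problems.

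Section~\ref{sec:reductions} gives the two reductions, and Section~\ref{sec:gaps} analyzes their gaps. Section~\ref{sec:algorithms} gives the algorithms and completes the proofs of Theorems~\ref{thm:additive} and~\ref{thm:ratio}.

\section{Description of the Reductions}\label{sec:reductions}

\subsection{Source Problem}

\begin{definition}
An \emph{$(s,\Delta)$-system} consists of a set $U$ of size $st$ and nonempty families $\calf_1,\dots,\calf_t$ of $s$-element subsets of $U$, called \emph{members}. Each family has at most $\Delta$ members, and each element lies in at most $\Delta$ of the sets $U_i=\bigcup_{S\in\calf_i}S$. The system is \emph{partitionable} if $U$ can be partitioned by choosing one member from each family. It is \emph{$\gamma$-deficient} if any $t$ or fewer members cover at most $(1-1/e+\gamma)|U|$ elements.
\end{definition}

The next lemma is implicit in Feige's work~\cite{feige}. Since we rely on $s$ and $\Delta$ being constants, we include a version of his argument.

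\begin{lemma}[Feige~\cite{feige}]\label{lem:feige}
For every $\gamma\in(0,1/e)$, there are integers $s\ge1/\gamma$ and $\Delta$ such that it is NP-hard to distinguish partitionable $(s,\Delta)$-systems from $\gamma$-deficient ones.
\end{lemma}

\begin{proof}
We use the hardness of regular Label Cover~\cite{arora,raz,feige}. An instance is a simple bipartite graph $(X,Y;E)$ with degrees $d_X$ on $X$ and $d_Y$ on $Y$, together with maps $\varphi_{xy}\colon\Sigma\to\Gamma$ for $xy\in E$. A labeling $\ell$ satisfies $xy$ if $\varphi_{xy}(\ell(x))=\ell(y)$. For every $\xi>0$, there are constants $d_X,d_Y,|\Sigma|,|\Gamma|$ for which it is NP-hard to decide whether all edges can be satisfied or at most $\xi|E|$ can.

Choose an integer $k\ge1/\gamma$ with $(1-1/k)^k\ge1/e-\gamma/3$, and put $r=3k/\gamma$ and $\xi=\gamma/(3k^2r^2)$. A \emph{star} is a tuple $(y;x_1,\dots,x_k)$ in which the $x_h$ are neighbors of $y\in Y$, not necessarily distinct. Let $U$ consist of all pairs of a star and a map $z\colon\Gamma\to\{1,\dots,k\}$. For $x\in X$ and $a\in\Sigma$, let
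\[
S_{x,a}=\{((y;x_1,\dots,x_k),z)\in U \mid x_h=x \text{ and } z(\varphi_{xy}(a))=h \text{ for some } h\},
\]
and let $\calf_x=\{S_{x,a}\mid a\in\Sigma\}$. Every member has size $s=d_Xd_Y^{k-1}k^{|\Gamma|}\ge k$, and $|U|=s|X|$. This is an $(s,\Delta)$-system with $t=|X|$ and $\Delta=\max\{k,|\Sigma|\}$.

If $\ell$ satisfies all edges, then $((y;x_1,\dots,x_k),z)$ lies in $S_{x,\ell(x)}$ exactly when $x=x_{z(\ell(y))}$. Hence the system is partitionable.

Suppose that at most $\xi|E|$ edges can be satisfied. Take members $S_{x,a}$ with $a\in A_x$, where $\sum_x|A_x|\le t$. For a uniformly random star, each $x_h$ is uniform on $X$, so $\E|A_{x_h}|\le1$. Put $B_h=\varphi_{x_hy}(A_{x_h})$. If the sets $B_h$ are pairwise disjoint, then a fraction $(1-1/k)^{\sum_h|B_h|}$ of the elements with this star is uncovered.

For $h\ne h'$, let $\beta$ be the probability that $B_h\cap B_{h'}\neq\emptyset$ and $|A_{x_h}|,|A_{x_{h'}}|\le r$. Label each $x$ by a random element of $A_x$. Independently, label each $y$ by $\varphi_{x'y}(a')$ for a random neighbor $x'$ and a random $a'\in A_{x'}$. Use an arbitrary label whenever the list is empty. In expectation, this satisfies at least a fraction $\beta/r^2$ of the edges, and so $\beta\le r^2\xi$. By Markov's inequality, the sets $B_h$ fail to be pairwise disjoint with probability at most $k/r+k^2r^2\xi=2\gamma/3$. By Jensen's inequality, the uncovered fraction of $U$ is at least $(1-1/k)^k-2\gamma/3\ge1/e-\gamma$.
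\end{proof}

\subsection{Reduction for the Additive Error}

The reduction \textsc{TwoSizes} takes an $(s,\Delta)$-system and a positive integer $q$. List the members of all the families as $S_1,\dots,S_n$, repeating a set if it occurs in several families. Then $t\le n\le\Delta t$. Put $R=sq$ and create the following instance.
\begin{itemize}
\item There is an agent $i$ for each $S_i$.
\item For each $u\in U$, there are $q$ \emph{copies} of $u$, each of base utility $R+1$. Agent $i$ has utility $(1+\delta)(R+1)$ for such a copy if $u\in S_i$, and utility $R+1$ otherwise.
\item There are $(n-t)(R+1)$ \emph{dummy goods} of base utility $R$. Every agent has utility $(1+\delta)R$ for each of them.
\end{itemize}
There are $tR$ copies in total and at most three distinct utilities. Moreover,
\begin{equation}\label{eq:parameters}
m=n(R+1)-t,\qquad \mu=R(R+1),\qquad \vm=(1+\delta)(R+1).
\end{equation}
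For fixed $q$, the reduction runs in polynomial time.

\subsection{Reduction for the Approximation Ratio}

We first color the elements of the system.

\begin{lemma}\label{lem:color}
There is an integer $K$, depending only on $s$ and $\Delta$, such that for any $(s,\Delta)$-system we can find in polynomial time a map $\chi\colon U\to\{1,\dots,K\}$ with the following properties.
\begin{enumerate}
\item The map $\chi$ is injective on every member.
\item For every $i$ and every member $S$ of any family, the set $\{u\in U_i\mid\chi(u)\in\chi(S)\}$ is contained in some member.
\end{enumerate}
\end{lemma}

\begin{proof}
Join two elements if they lie in a common $U_i$. This graph has maximum degree at most $\Delta^2s$. Greedily find a coloring $\chi_0$ with $(\Delta^2s)^2+1$ colors in which distinct elements at distance at most two have different colors. Define
\[
\chi(u)=\bigl(\chi_0(u),\ \{\chi_0(S)\mid S\text{ is a member containing }u\}\bigr).
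\]
The number $K$ of possible values depends only on $s$ and $\Delta$, and the first property is inherited from $\chi_0$.

Let $W$ be the set in the second property. We may assume that it contains an element $u$. Some element of $S$ has the same value of $\chi$ as $u$, so there is a member $S'\ni u$ with $\chi_0(S')=\chi_0(S)$. For any $w\in W$, there is then $w'\in S'$ with $\chi_0(w')=\chi_0(w)$. Since $w,u\in U_i$ and $u,w'\in S'$, the distance between $w$ and $w'$ is at most two. Hence $w=w'$, which proves $W\subseteq S'$.
\end{proof}

A \emph{pattern} is a set $C=\chi(S)$, where $S$ is a member. A vector $(n_C)$ of nonnegative integers indexed by the patterns is \emph{consistent} if $\sum_{C\ni h}n_C=|\chi^{-1}(h)|$ for every color $h$. Summing over $h$ gives $\sum_Cn_C=t$. Thus there are at most $(t+1)^{2^K}$ consistent vectors, and they can be listed in polynomial time.

The reduction \textsc{Patterns} creates one instance for each consistent vector. Put $M=s(s+4)(s+1)^K$.
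\begin{itemize}
\item There is an agent $i$ for each family $\calf_i$, so $n=t$.
\item Each $u\in U$ is a good of base utility $(s+2)M+(s+1)^{\chi(u)}$.
\item For each pattern $C$, there are $n_C$ \emph{tokens} of base utility $(s+1)M-\sum_{h\in C}(s+1)^h$.
\item We set $v_{ij}=(1+\delta)p_j$ if $j\in U_i$, and $v_{ij}=p_j$ otherwise.
\end{itemize}
By consistency, $\mu=(s^2+3s+1)M$. This integer depends only on $s$ and $\Delta$. Every base utility is an integer satisfying
\begin{equation}\label{eq:range}
sM\le p_j\le(s+3)M\le\mu/s.
\end{equation}

\section{Analysis of the Gaps}\label{sec:gaps}

\subsection{Gap of \textsc{TwoSizes}}

If the system is partitionable, give each of the $t$ agents in the partition all $R$ copies of the elements of its set, and give $R+1$ dummy goods to each other agent. This allocation satisfies
\begin{equation}\label{eq:yes}
v_i(\pi_i)=(1+\delta)\mu\qquad\text{for all }i\in\cala.
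\end{equation}

Now consider any system and any allocation $\pi$. A copy of $u$ is \emph{misplaced} if it is given to an agent $i$ with $u\notin S_i$. If $Y$ denotes the number of misplaced copies, then
\begin{equation}\label{eq:total}
\sum_{i}v_i(\pi_i)=(1+\delta)n\mu-\delta(R+1)Y.
\end{equation}
Let $x_i$ be the number of copies in $\pi_i$, and put $k_i=R+1-|\pi_i|$. Since $p(\pi_i)=R|\pi_i|+x_i$, the deviation of agent $i$ from the average is
\begin{equation}\label{eq:deviation}
d_i:=p(\pi_i)-\mu=x_i-Rk_i.
\end{equation}
Put $D=\frac12\sum_i|d_i|$. The key lemma says that, in a deficient system, misplaced copies can be avoided only by creating imbalance.

\begin{lemma}\label{lem:count}
If the system is $\gamma$-deficient, then every allocation satisfies $Y+D\ge(1/e-\gamma)tR$.
\end{lemma}

\begin{proof}
Let $P=\{i\mid k_i\ge1\}$ and $X=\sum_{i\notin P}x_i$. For $i\in P$, we have $x_i\le|\pi_i|\le R$ and hence $d_i\le0$. For $i\notin P$, we have $d_i\ge x_i\ge0$. As $\sum_id_i=0$, it follows that
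\[
D=-\sum_{i\in P}d_i=\sum_{i\notin P}d_i\ge X.
\]
By (\ref{eq:deviation}),
\[
R|P|\le\sum_{i\in P}Rk_i=\sum_{i\in P}(x_i-d_i)=tR-X+D.
\]
Therefore $R\max\{|P|-t,0\}\le D-X$.

The sets $S_i$ with $i\in P$ cover at most $(1-1/e+\gamma)st+s\max\{|P|-t,0\}$ elements. Multiplying by $q$, we see that the agents in $P$ hold at most $(1-1/e+\gamma)tR+D-X$ copies that are not misplaced. The other agents hold $X$ copies in total. Hence $tR-Y\le(1-1/e+\gamma)tR+D$.
\end{proof}

We next translate each of $Y$ and $D$ into a loss of Nash social welfare.

\begin{proposition}\label{prop:additivegap}
Suppose that the system is $(1/10)$-deficient and $s\ge10$. With $\theta=1/(4\Delta)$, every allocation $\pi$ satisfies
\[
f(\pi)\le(1+\delta)\mu-\frac{\theta^2}{5}\min\left\{\delta R,\frac1R\right\}\vm.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:count} and $n\le\Delta t$, we have $Y+D\ge tR/4\ge\theta nR$. If $Y\ge\theta nR/2$, then
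\begin{align*}
f(\pi)&\le(1+\delta)\mu-\delta(R+1)Y/n &&\text{(by AM-GM and (\ref{eq:total}))}\\
&\le(1+\delta)\mu-\frac{\theta\delta R}{2(1+\delta)}\vm &&\text{(by (\ref{eq:parameters}))},
\end{align*}
which implies the claim.

Otherwise, $D\ge\theta nR/2$. Put $w_i=p(\pi_i)/\mu$ and $a=\frac1n\sum_i\sqrt{w_i}$. Then
\begin{align*}
\frac{\theta^2}{(R+1)^2}
&\le\left(\frac{2D}{n\mu}\right)^2=\left(\frac1n\sum_i|\sqrt{w_i}-1|\,(\sqrt{w_i}+1)\right)^2\\
&\le\left(\frac1n\sum_i(\sqrt{w_i}-1)^2\right)\left(\frac1n\sum_i(\sqrt{w_i}+1)^2\right) &&\text{(by Cauchy-Schwarz)}\\
&=4(1-a^2) &&\text{(by $\textstyle\sum_iw_i=n$).}
\end{align*}
The geometric mean of the $w_i$ is at most $a^2$ by the AM-GM inequality. Since $v_i(\pi_i)\le(1+\delta)\mu w_i$ and $(1+\delta)\mu=R\vm$, we obtain
\[
f(\pi)\le(1+\delta)\mu a^2\le(1+\delta)\mu-\frac{\theta^2R}{4(R+1)^2}\vm.
\]
The claim follows because $4(R+1)^2\le5R^2$ for $R\ge10$.
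\end{proof}

For the Max-Min Welfare, the cost of imbalance does not decrease with $R$, so we can take $R$ as large as we like.

\begin{proof}[Proof of Theorem~\ref{thm:maxmin}]
Put $\alpha=1/e-\ve$ and apply Lemma~\ref{lem:feige} with $\gamma=\ve/2$. Run \textsc{TwoSizes} with a constant $q$ such that $\ve R/2>1+\Delta/\delta$. By (\ref{eq:yes}), it suffices to show that, for a $\gamma$-deficient system, no allocation gives every agent at least $(1+\delta)\mu-\alpha\vm$.

Suppose that $\pi$ is such an allocation. By (\ref{eq:parameters}) and (\ref{eq:total}),
\begin{equation}\label{eq:few}
Y\le\alpha(1+\delta)n/\delta\le\Delta t/\delta.
\end{equation}
Since $v_i(\pi_i)\le(1+\delta)p(\pi_i)$, we also have $d_i\ge-\alpha(R+1)>-R$ for every $i$. If $k_i\ge2$, then $x_i\le R$ and (\ref{eq:deviation}) gives $d_i\le-R$. Thus $k_i\le1$ for every $i$.

As $\sum_ik_i=n(R+1)-m=t$, we can choose $t$ agents with $k_i=1$. Each of them holds $x_i=R+d_i\ge R-\alpha(R+1)$ copies, and together they hold at most $(1-1/e+\gamma)tR$ copies that are not misplaced. Consequently,
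\[
Y/t\ge(1/e-\gamma-\alpha)R-\alpha=\ve R/2-\alpha>\Delta/\delta,
\]
contrary to (\ref{eq:few}).
\end{proof}

\subsection{Gap of \textsc{Patterns}}

In this subsection, $\gamma\in(0,1/e)$ is fixed, and $s$ and $\Delta$ are given by Lemma~\ref{lem:feige}. In particular, $s\ge3$.

\begin{lemma}\label{lem:exact}
A bundle of base utility exactly $\mu$ consists of one token and $s$ elements of $U$ whose colors form the pattern of the token.
\end{lemma}

\begin{proof}
Suppose that the bundle has $x$ elements of $U$ and $y$ tokens. By (\ref{eq:range}), $x+y\le\mu/(sM)<s+4$. In the definition of each base utility, the term added to $(s+2)M$ or $(s+1)M$ has absolute value at most $s(s+1)^K$. The sum of these terms over the bundle therefore has absolute value less than $M$. Since $\mu$ is a multiple of $M$, this sum is zero, and
\[
(s+2)x+(s+1)y=s^2+3s+1.
\]
This equation gives $x<s+1$ and $x\equiv s\pmod{s+1}$, so $x=s$ and $y=1$. If $C$ is the pattern of the token, then $\sum_u(s+1)^{\chi(u)}=\sum_{h\in C}(s+1)^h$, where $u$ ranges over the $s$ elements. The claim follows from the uniqueness of representations in base $s+1$.
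\end{proof}

For $w>0$, put $\psi(w)=w-1-\ln w$. This function is strictly decreasing on $(0,1]$, strictly increasing on $[1,\infty)$, and zero at $1$.

\begin{proposition}\label{prop:ratiogap}
There is $\delta_0>0$, depending only on $\gamma$, such that the following hold for $0<\delta\le\delta_0$.
\begin{enumerate}
\item If the system is partitionable, then some instance created by \textsc{Patterns} has $\OPT\ge\mu\exp((1-2\gamma)\delta)$.
\item If the system is $\gamma$-deficient, then every such instance has $\OPT\le\mu\exp((1-1/e+\gamma)\delta)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\delta_0=\min\{1/4,\,2\gamma,\,\psi(1-1/\mu),\,\psi(1+1/\mu)\}$. This depends only on $\gamma$, because $\mu$ does.

Suppose that the sets $S_i\in\calf_i$ partition $U$. The vector $n_C=|\{i\mid\chi(S_i)=C\}|$ is consistent by the first property in Lemma~\ref{lem:color}. In its instance, give agent $i$ the set $S_i$ and a token of pattern $\chi(S_i)$. This bundle has base utility $\mu$, of which the token accounts for at most $\mu/s\le\gamma\mu$. Hence
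\[
\ln\frac{v_i(\pi_i)}{\mu}\ge\ln(1+(1-\gamma)\delta)\ge(1-\gamma)\delta-\frac{\delta^2}{2}\ge(1-2\gamma)\delta.
\]

Now suppose that the system is $\gamma$-deficient. Take any of the instances and an allocation $\pi$ with $f(\pi)>0$, and put $w_i=p(\pi_i)/\mu$. If $w_i\ne1$, then $|w_i-1|\ge1/\mu$ by integrality, and so
\begin{equation}\label{eq:inexact}
\ln\frac{v_i(\pi_i)}{\mu}\le\ln w_i+\delta=w_i-1-\psi(w_i)+\delta\le w_i-1.
\end{equation}
If $w_i=1$, then (\ref{eq:range}) gives
\begin{equation}\label{eq:exact}
\ln\frac{v_i(\pi_i)}{\mu}\le w_i-1+\frac{\delta}{s}|\pi_i\cap U_i|.
\end{equation}
In the latter case, $\pi_i\cap U_i$ lies in a single member by Lemmas~\ref{lem:exact} and~\ref{lem:color}. These sets are disjoint and there are at most $t$ of them, so their sizes sum to at most $(1-1/e+\gamma)st$. Summing (\ref{eq:inexact}) and (\ref{eq:exact}) over the agents and using $\sum_i(w_i-1)=0$, we obtain $t\ln(f(\pi)/\mu)\le(1-1/e+\gamma)\delta t$.
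\end{proof}

\section{Description and Analysis of the Algorithms}\label{sec:algorithms}

A \emph{fractional allocation} is a nonnegative matrix $x=(x_{ij})$ with $\sum_ix_{ij}\le1$ for every good $j$. Both algorithms use the rounding of Shmoys and Tardos~\cite{shmoys}, which Feng and Li~\cite{feng} applied to the Nash social welfare. The form below is the utility guarantee of Budish et al.~\cite{budish}, and we recall its short proof.

\begin{lemma}\label{lem:rounding}
Given a rational fractional allocation $x$, we can list in polynomial time a probability distribution over allocations $\pi$ of subsets of $\calg$ such that $\Pr[j\in\pi_i]=x_{ij}$ for all $i$ and $j$, and the possible values of $v_i(\pi_i)$ lie in an interval of length $\max(\{0\}\cup\{v_{ij}\mid x_{ij}>0\})$.
\end{lemma}

\begin{proof}
For each agent $i$, take the goods in nonincreasing order of $v_{ij}$ and pour the amounts $x_{ij}$ into consecutive slots of capacity one. This gives a fractional bipartite matching between slots and goods, which we decompose into a convex combination of matchings. Every full slot is matched in each of them. Let $a_h$ and $b_h$ be the largest and smallest utilities in the $h$th slot of $i$, with $b_h=0$ if this slot is not full. Since $a_{h+1}\le b_h$, two values of $v_i(\pi_i)$ differ by at most $\sum_h(a_h-b_h)\le a_1$.
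\end{proof}

\subsection{Approximation Performance of \textsc{SmallError}}

Algorithm~\ref{alg:error} chooses between two methods according to the ratio $\mu/\vm$. Line 3 solves the Eisenberg-Gale program~\cite{eisenberg}, which has a rational optimal solution that can be found in polynomial time~\cite{devanur}.

\begin{algorithm}[H]
\caption{\textsc{SmallError}}\label{alg:error}
\begin{algorithmic}[1]
\Require instance of \textsc{$\delta$-Identical Additive NSW}
\Ensure allocation $\pi$
\If{$\mu\le3\vm/(4\sqrt\delta)$}
\State \Return the allocation given by Theorem~\ref{thm:IK} for the base utilities, with $\ve=\delta/2$.
\EndIf
\State Find a fractional allocation $x$ maximizing $\prod_iu_i$, where $u_i=\sum_jv_{ij}x_{ij}$.
\State \Return the best allocation in the distribution given by Lemma~\ref{lem:rounding} for $x$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:error}
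For $\delta\in(0,1/4]$, \textsc{SmallError} returns an allocation $\pi$ with $f(\pi)\ge\OPT-\sqrt\delta\,\vm$.
\end{proposition}

\begin{proof}
Suppose that the algorithm stops in line 2, and let $\OPT_0\le\mu$ be the optimal value for the base utilities. We have $\OPT\le(1+\delta)\OPT_0\le\OPT_0+\delta\mu$ and $f(\pi)\ge\OPT_0-\delta\vm/2$. Thus
\begin{equation}\label{eq:first}
\OPT-f(\pi)\le\delta\mu+\delta\vm/2,
\end{equation}
which is at most $(3/4+1/4)\sqrt\delta\,\vm$.

Otherwise, $\mu-\vm\ge\vm/(4\sqrt\delta)$. By the optimality of $x$, the valuations $u'_k$ of any fractional allocation satisfy $\sum_ku'_k/u_k\le n$. Applying this to the allocation that gives everything to $i$, we get $u_i\ge v_i(\calg)/n\ge\mu$.

Let $X_i$ be the random valuation of $i$ in Lemma~\ref{lem:rounding}. It has mean $u_i$ and variance at most $\vm^2/4$, and $X_i\ge u_i-\vm>0$. From $\psi(w)=\int_1^w(h-1)/h\,dh$, we have $\psi(w)\le(w-1)^2/(2\min\{w,1\})$. Therefore
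\[
\E\left[\ln\frac{u_i}{X_i}\right]=\E\left[\psi\left(\frac{X_i}{u_i}\right)\right]\le\frac{\vm^2}{8u_i(u_i-\vm)}\le\frac{\vm^2}{8\mu(\mu-\vm)}=:\beta.
\]
The geometric mean of the $u_i$ is at least $\OPT$, so the best allocation in the distribution has $f(\pi)\ge e^{-\beta}\OPT\ge(1-\beta)\OPT$. Since $\OPT\le(1+\delta)\mu$, we obtain
\begin{equation}\label{eq:second}
\OPT-f(\pi)\le\frac{(1+\delta)\vm^2}{8(\mu-\vm)},
\end{equation}
which is at most $\frac58\sqrt\delta\,\vm$.
\end{proof}

Whenever $\mu\ge2\vm$, both methods apply, and by (\ref{eq:first}) and (\ref{eq:second}) the better one has error $O(\min\{\delta\mu,\vm^2/\mu\})$. The instances of \textsc{TwoSizes} have $\mu/\vm=sq/(1+\delta)$, and Proposition~\ref{prop:additivegap} gives a gap of this same order for every $q$.

\subsection{Approximation Performance of \textsc{SmallRatio}}

Fix an optimal allocation $\pi^*$, and put $\lambda^*=\min_ip(\pi^*_i)>0$ and $\eta=\delta^2/24$. The following exchange argument takes the place of the preprocessing in~\cite{inoue}.

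\begin{lemma}\label{lem:structure}
If $|\pi^*_i|\ge2$, then $p(\pi^*_i)<4\lambda^*$.
\end{lemma}

\begin{proof}
Let $k$ be an agent with $p(\pi^*_k)=\lambda^*$. We may assume $i\ne k$. Choose $j\in\pi^*_i$ with $v_{ij}\le v_i(\pi^*_i)/2$. Moving $j$ to $k$ does not increase $f$, so $v_{kj}(v_i(\pi^*_i)-v_{ij})\le v_{ij}v_k(\pi^*_k)$. It follows that
\[
p(\pi^*_i)\le v_i(\pi^*_i)\le2(1+\delta)v_k(\pi^*_k)\le2(1+\delta)^2\lambda^*<4\lambda^*.\qedhere
\]
\end{proof}

We guess $\lambda$ with $\lambda\le\lambda^*<2\lambda$ among the numbers $2^hp_j$, where $j\in\calg$ and $h\in\{0,\dots,\lfloor\log_2m\rfloor\}$, and scale all utilities so that $\lambda=1$. Then every bundle of $\pi^*$ has base utility at least $1$, and every bundle of base utility at least $8$ is a single good.

Let $K$ now denote the least integer with $\eta(1+\eta)^K\ge8$. We divide the goods into classes. The class $\calg_0$ consists of the \emph{small} goods, with $p_j\le\eta$, and $\calg_{K+1}$ consists of the \emph{large} goods, with $p_j\ge8$. For $1\le h\le K$, the class $\calg_h$ consists of the remaining goods with $\ell_h<p_j\le(1+\eta)\ell_h$, where $\ell_h=\eta(1+\eta)^{h-1}$. Put $a_j=p_j$ for small goods and $a_j=1$ for the others.

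A \emph{type} is a vector $\tau=(\tau_0,\dots,\tau_{K+1})$ of one of two kinds. The \emph{large type} is $(0,\dots,0,1)$. In an \emph{ordinary type}, $\tau_0/\eta,\tau_1,\dots,\tau_K$ are nonnegative integers, $\tau_{K+1}=0$, and
\[
L_\tau:=\tau_0+\sum_{h=1}^K\ell_h\tau_h\in[1/2,8].
\]
The number $Q$ of types depends only on $\delta$.

If $\pi^*_i$ is a single large good, we give it the large type. Otherwise, we set $\tau_h=|\pi^*_i\cap\calg_h|$ for $h\ge1$, and obtain $\tau_0$ by rounding $p(\pi^*_i\cap\calg_0)$ down to a multiple of $\eta$. Then $L_\tau\le p(\pi^*_i)\le(1+\eta)L_\tau+\eta$. Since $1\le p(\pi^*_i)<8$, the vector $\tau$ is an ordinary type, and
\begin{equation}\label{eq:type}
p(\pi^*_i)\le(1+3\eta)L_\tau.
\end{equation}
We guess the number $n_\tau$ of bundles of each type in $\pi^*$. These numbers satisfy
\begin{equation}\label{eq:supply}
\sum_\tau n_\tau=n,\qquad\sum_\tau n_\tau\tau_0\le p(\calg_0),\qquad\sum_\tau n_\tau\tau_h=|\calg_h|\quad(h\ge1).
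\end{equation}
In the next three lemmas, we assume that the guesses are correct. Define
\[
\Lambda=\sum_{\tau\text{ ordinary}}n_\tau\ln L_\tau+\sum_{j\in\calg_{K+1}}\ln p_j.
\]
Define the weight $w_{i\tau j}$ to be $(v_{ij}-p_j)/L_\tau$ for an ordinary type $\tau$, and $(v_{ij}-p_j)/p_j$ for the large type.

\begin{definition}
A \emph{plan} consists of a type $\sigma(i)$ for each agent $i$ and a fractional allocation $x$ with $\sum_{j\in\calg_h}a_jx_{ij}\le\sigma(i)_h$ for all $i$ and $h$. It is \emph{proper} if each type $\tau$ is used exactly $n_\tau$ times. The \emph{gain} of agent $i$ is $g_i=\sum_jw_{i\sigma(i)j}x_{ij}$, and the gain of the plan is $\sum_ig_i$.
\end{definition}

An agent of ordinary type $\tau$ receives base utility at most $(1+\eta)L_\tau$, and an agent of the large type receives at most one unit of goods. Hence every plan satisfies
\begin{equation}\label{eq:gain}
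0\le g_i\le(1+\eta)\delta.
\end{equation}

\begin{lemma}\label{lem:toplan}
There is a proper plan whose gain $g^*$ satisfies $n\ln\OPT\le\Lambda+g^*+4\eta n$.
\end{lemma}

\begin{proof}
Give each agent the type and the goods of its bundle in $\pi^*$, and scale down its share of small goods to fit $\tau_0$. This removes base utility at most $\eta$ from each bundle. For an ordinary type $\tau$, (\ref{eq:type}) gives
\[
v_i(\pi^*_i)\le(1+3\eta)L_\tau+\delta\eta+L_\tau g_i\le L_\tau(1+4\eta+g_i).
\]
If $\pi^*_i$ is a large good $j$, then $v_i(\pi^*_i)=p_j(1+g_i)$. Take logarithms and sum over the agents.
\end{proof}

\begin{lemma}\label{lem:findplan}
We can find in polynomial time a proper plan of gain at least $(1-1/e)g^*-2\eta n$.
\end{lemma}

\begin{proof}
If $n<Q/\eta^2$, we try each of the constantly many maps $\sigma$ with the right type counts and optimize $x$ by linear programming. Suppose that $n\ge Q/\eta^2$. Solve the linear program
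\begin{align*}
\text{maximize}\quad&\sum_{i,\tau,j}w_{i\tau j}z_{i\tau j}\\
\text{subject to}\quad&\sum_\tau y_{i\tau}=1,\qquad\sum_iy_{i\tau}=n_\tau,\qquad\sum_{i,\tau}z_{i\tau j}\le1,\\
&\sum_{j\in\calg_h}a_jz_{i\tau j}\le\tau_hy_{i\tau},\qquad0\le z_{i\tau j}\le y_{i\tau},
\end{align*}
where each constraint is imposed for all values of its free indices. Every proper plan gives a feasible solution, so the optimal value is at least $g^*$.

Each agent $i$ independently draws $\sigma(i)=\tau$ with probability $y_{i\tau}$, and then requests each good $j$ independently with probability $z_{i\tau j}/y_{i\tau}$. A requested good goes to the requesting agent of largest weight, with ties broken by index. Let $x^\sigma_{ij}$ be the probability that $i$ gets $j$, conditioned on $\sigma$. It is at most the probability of the request, so $(\sigma,x^\sigma)$ is a plan. Denote its gain by $g(\sigma)$.

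Fix a good $j$ and a threshold $b\ge0$, and put $r_i=\sum_{\tau:\,w_{i\tau j}>b}z_{i\tau j}$. As $\sum_ir_i\le1$, the probability that $j$ is assigned with weight greater than $b$ is
\begin{equation}\label{eq:threshold}
1-\prod_i(1-r_i)\ge1-e^{-\sum_ir_i}\ge(1-1/e)\sum_ir_i.
\end{equation}
Integrating over $b$ and summing over $j$ gives $\E[g(\sigma)]\ge(1-1/e)g^*$.

Let $N_\tau=|\sigma^{-1}(\tau)|$. We can make the plan proper by changing the types of $\frac12\sum_\tau|N_\tau-n_\tau|$ agents and setting their rows of $x^\sigma$ to zero. By (\ref{eq:gain}) and the AM-GM inequality, this decreases the gain by at most
\[
\sum_\tau|N_\tau-n_\tau|\le\eta n+\frac{Q}{4\eta n}\sum_\tau(N_\tau-n_\tau)^2=:\Phi(\sigma).
\]
By independence, $\sum_\tau\E[(N_\tau-n_\tau)^2]=\sum_{i,\tau}y_{i\tau}(1-y_{i\tau})\le n$. Thus $\E[\Phi(\sigma)]\le\eta n+Q/(4\eta)\le2\eta n$.

After the types of some agents are fixed, the agents remain independent. We can therefore compute the conditional expectation of $g$ from the product in (\ref{eq:threshold}), using the conditional request probabilities, and that of $\Phi$ from means and variances. The method of conditional expectations then finds $\sigma$ with $g(\sigma)-\Phi(\sigma)\ge(1-1/e)g^*-2\eta n$. Each entry of $x^\sigma$ is a product of known probabilities, so we can compute this plan and make it proper.
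\end{proof}

\begin{lemma}\label{lem:fromplan}
Given a proper plan of gain $g$, we can find in polynomial time an allocation $\pi$ with $n\ln f(\pi)\ge\Lambda+g-(\delta^2/2+5\eta)n$.
\end{lemma}

\begin{proof}
For each $h\ge1$, the constraints on $\calg_h$ form a transportation problem on a complete bipartite graph with integer capacities and nonnegative weights. By (\ref{eq:supply}), we can replace $x$ on $\calg_h$ by an integral assignment giving exactly $\sigma(i)_h$ goods to each agent $i$, without decreasing the total gain. Again by (\ref{eq:supply}), we can increase the shares of small goods until all constraints for $h=0$ are tight. The result is a proper plan with gains $g_i$ satisfying $\sum_ig_i\ge g$.

Each large good $j$ now belongs to its own agent $i$, whose valuation is $p_j(1+g_i)$. An agent of ordinary type $\tau$ has fractional valuation at least $L_\tau(1+g_i)$. Apply Lemma~\ref{lem:rounding} to the small goods, take any allocation in the distribution, and assign the leftover goods arbitrarily. An agent of ordinary type $\tau$ loses at most $(1+\delta)\eta\le3\eta L_\tau$, so
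\begin{align*}
\ln v_i(\pi_i)&\ge\ln L_\tau+\ln(1+g_i)+\ln(1-3\eta)\\
&\ge\ln L_\tau+g_i-g_i^2/2-4\eta &&\text{(by $\eta\le1/12$)}\\
&\ge\ln L_\tau+g_i-\delta^2/2-5\eta &&\text{(by (\ref{eq:gain})).}
\end{align*}
The same bound holds for the owner of a large good $j$, with $p_j$ in place of $L_\tau$. Summing proves the lemma.
\end{proof}

Algorithm~\ref{alg:ratio} tries all the guesses.

\begin{algorithm}[H]
\caption{\textsc{SmallRatio}}\label{alg:ratio}
\begin{algorithmic}[1]
\Require instance of \textsc{$\delta$-Identical Additive NSW}
\Ensure allocation $\pi$
\For{each candidate $\lambda$ and each vector $(n_\tau)$ of nonnegative integers satisfying (\ref{eq:supply})}
\State Compute a proper plan as in Lemma~\ref{lem:findplan}.
\State Convert it into an allocation as in Lemma~\ref{lem:fromplan}.
\EndFor
\State \Return the best allocation found, measured by the original utilities.
\end{algorithmic}
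\end{algorithm}

\begin{proposition}\label{prop:ratio}
For fixed rational $\delta\in(0,1/4]$, \textsc{SmallRatio} runs in polynomial time and returns an allocation $\pi$ with $f(\pi)\ge\exp(-\delta/e-\delta^2)\OPT$.
\end{proposition}

\begin{proof}
There are at most $m(1+\log_2m)(n+1)^Q$ iterations. Each runs in polynomial time, since the two procedures need only (\ref{eq:supply}). Considering the iteration with the correct guesses, we have
\begin{align*}
n\ln f(\pi)&\ge\Lambda+(1-1/e)g^*-(\delta^2/2+7\eta)n &&\text{(by Lemmas~\ref{lem:findplan} and~\ref{lem:fromplan})}\\
&\ge n\ln\OPT-g^*/e-(\delta^2/2+11\eta)n &&\text{(by Lemma~\ref{lem:toplan})}\\
&\ge n\ln\OPT-(\delta/e+\delta^2/2+12\eta)n &&\text{(by (\ref{eq:gain})).}
\end{align*}
It remains to substitute $\eta=\delta^2/24$.
\end{proof}

We finish by choosing the parameters in the two reductions.

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
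The second statement is Proposition~\ref{prop:error}. For the first, apply Lemma~\ref{lem:feige} with $\gamma=1/10$. Then $s$, $\Delta$, and $\theta=1/(4\Delta)$ are absolute constants. Run \textsc{TwoSizes} with $q=\lceil1/\sqrt\delta\rceil$. Since $1/\sqrt\delta\le R\le2s/\sqrt\delta$, we have $\min\{\delta R,1/R\}\ge\sqrt\delta/(2s)$.

If the system is partitionable, then $\OPT\ge(1+\delta)\mu$ by (\ref{eq:yes}). If it is $\gamma$-deficient, then Proposition~\ref{prop:additivegap} gives
\[
\OPT\le(1+\delta)\mu-\frac{\theta^2}{10s}\sqrt\delta\,\vm.
\]
With $c=\theta^2/(11s)$, an algorithm with additive error $c\sqrt\delta\,\vm$ distinguishes the two cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
The second statement is Proposition~\ref{prop:ratio}. For the first, put $\gamma=\ve/3$ and take $\delta_0$ from Proposition~\ref{prop:ratiogap}. The two bounds in that proposition differ by the factor
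\[
\exp((1/e-3\gamma)\delta)>1+(1/e-\ve)\delta.
\]
Given an algorithm with ratio $1+(1/e-\ve)\delta$, run it on each of the polynomially many instances created by \textsc{Patterns}. Some output has Nash social welfare greater than $\mu\exp((1-1/e+\gamma)\delta)$ if the system is partitionable, and none does if it is $\gamma$-deficient. By Lemma~\ref{lem:feige}, the algorithm cannot run in polynomial time unless ${\rm P}={\rm NP}$.
\end{proof}

\end{document}
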